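# A Short Proof that Entanglement Breaks Kuhn's Equivalence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dahl and Landsburg's main theorem says that Kuhn's equivalence of mixed and behavioral strategies fails in every non-classical quantum environment. Here an environment is a pure state of two quantum coins. We give a short proof that uses no earlier result on Bell inequalities. After the state is diagonalized, the argument needs one plane rotation and the off-diagonal entries of three two-by-two matrices. It applies unchanged to a pair of $n$-sided coins. We also give a short proof of their theorem on optimal strategies for maximally entangled two-sided coins. That theorem requires three of the four signal pairs to be equally likely, a hypothesis left implicit in the original.

## 1. Introduction.

A player with private information can randomize over complete plans, or she can wait for her signal and then randomize over actions. By Kuhn's theorem ([K]), the choice is immaterial when the randomizing devices are classical. Dahl and Landsburg ([DL]) found that it matters when the devices are quantum. Their Theorem 7.4 exhibits one environment in which waiting yields a payoff that no lottery over plans can match. Their Theorem 7.6 asserts the same of every non-classical environment. We take these two statements together as the main theorem.

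The argument in [DL] for the general case (Remark 7.5) is a sketch. It takes for granted that non-classicality can be detected with finitely many measurements, and it does not construct the payoffs. The natural way to complete it is through Gisin's theorem ([G], [GP]) that every entangled pure state violates the inequality of [CHSH]. Citing that theorem would hide the difficulty, so its proofs are the right standard of comparison.

The standard proof diagonalizes the state, introduces spin observables, computes their correlation function, and evaluates it at four suitably chosen directions (see [CAG] for the details). In higher dimensions, [GP] uses block observables with a correction in odd dimension, while [CDH] treats dimensions two, three and above separately.

We keep the diagonalization and replace the remaining steps. In a diagonal state the two coins always agree. Let $a$ and $b$ be two of the diagonal entries, and consider a rotation with sine $s$ and cosine $c$. If one player rotates her coin, the coins disagree with probability $(a^2+b^2)s^2$. If both rotate, in opposite directions, they disagree with probability $2(a+b)^2c^2s^2$. Classically, the second number could be at most twice the first. Letting $s$ tend to zero, we would get

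$$(a+b)^2\le a^2+b^2, \tag{1.1}$$

which is false when $a,b>0$.

This argument needs no observables, no correlation function and no cases on the dimension. The cost is that the strategy it produces need not be optimal, which the theorem does not require.

The ingredients have a history. Starting from perfect correlation and perturbing by a small angle is Bell's idea ([B]), applied by him to a maximally entangled state. The reading of Bell's inequality as a triangle inequality appears, for example, in [F]. Two-qubit strategies with a perfectly correlated pair of measurements are among those studied in [CT]. Rotating two coordinates and fixing the others is a device of [CDH]. The game is that of [CHSH] and [CHTW], with the story supplied by [DL]. What we offer is the short route from these ingredients to the full theorem.

The paper is arranged as follows.

Section 2 describes the game and bounds its classical value.

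Section 3 fixes the vocabulary.

Section 4 proves the main theorem.

Section 5 concerns the other substantial theorem of [DL], their Theorem 8.5 on optimal strategies. Its proof, which is independent of Section 4, is in the appendix.

## 2. Cats and Dogs.

Throughout, $n\ge2$ and $S=\{1,\dots,n\}$. The model of [DL] is the case $n=2$.

**Example 2.1.** Each of two players is privately asked about cats (signal $C$) or about dogs (signal $D$). The four signal pairs are equally likely. Each player gives an answer in $S$. At $CC$ the players win by giving different answers. At the other three pairs they win by giving the same answer. Both are paid 1 for a win and 0 for a loss. We call this game $\mathbf G$.

**Observation 2.2.** *No pair of plans $f,g:\{C,D\}\to S$ wins with probability above $3/4$. Hence no lottery over such pairs does.*

**Proof.** Winning at $CD$, $DD$ and $DC$ means $f(C)=g(D)=f(D)=g(C)$, which loses at $CC$. ∎

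## 3. Quantum Environments and Private Information.

The definitions in this section are those of [DL], written in matrix form.

**Definition 3.1.** A *quantum environment* is a complex $n\times n$ matrix $\xi$, scaled so that $\sum|\xi_{ij}|^2=1$. A *quantum strategy* is either an $n\times n$ unitary matrix or an element of $S$ (a *pure strategy*).

A pair of quantum strategies determines a probability distribution on $S\times S$. For unitary $U$ and $V$ it is

$$\mu_{UV}(i,j)=|(U\xi V^T)_{ij}|^2. \tag{3.1.1}$$

A player with a pure strategy applies the identity matrix, discards her outcome, and gives her fixed answer.

**Definition 3.2.** The environment $\xi$ is *classical* if we can assign $S$-valued random variables $\phi_1(U)$ and $\phi_2(V)$ on the unit interval to the two players' quantum strategies, in such a way that $(\phi_1(U),\phi_2(V))$ has distribution $\mu_{UV}$ for all $U$ and $V$.

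**Definition 3.3.** A *game of private information* $\mathbf H$ with action set $S$ has finite signal sets $\mathcal A_1,\mathcal A_2$, a probability distribution on $\mathcal A_1\times\mathcal A_2$, and two payoff functions on $\mathcal A_1\times\mathcal A_2\times S\times S$. It gives rise to two ordinary games, in both of which payoffs are expected values.

- In $\mathbf H^\#$, Player $i$ chooses a *plan*, that is, a map $\mathcal A_i\to S$.
- In $\mathbf H(\xi)^\#$, the players choose quantum strategies $U_\alpha$ and $V_\beta$ for each $\alpha\in\mathcal A_1$ and $\beta\in\mathcal A_2$. At the signal pair $(\alpha,\beta)$, their actions have distribution $\mu_{U_\alpha V_\beta}$. This is the game of behavioral strategies.

**Definition 3.4.** The game $\mathbf H(\xi)^\#$ is a *stochastic extension* of $\mathbf H^\#$ if each of its payoff pairs is the expected payoff pair of some lottery over pairs of plans.

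Any form of mixed strategy, however it is generated, ends in a lottery over pairs of plans. So where this condition fails, no version of Kuhn's equivalence can hold.

## 4. The Failure of Kuhn's Equivalence.

**Proposition 4.1.** *If $\xi$ has rank at least two, then some pair of strategies in $\mathbf G(\xi)^\#$ wins with probability above $3/4$.*

**Proof.** By the singular value decomposition, there are unitary matrices $A$ and $B$ such that $\Delta=A\xi B$ is diagonal, with entries $a\ge b\ge\cdots\ge0$. The rank hypothesis gives $b>0$.

Take $0<s<1$ and $c=\sqrt{1-s^2}$. Let $R$ act as $\begin{pmatrix}c&s\\-s&c\end{pmatrix}$ on the first two coordinates and as the identity on the rest. The players use

$$U_D=A,\qquad U_C=RA,\qquad V_D^T=B,\qquad V_C^T=BR.$$

At $DD$, $CD$, $DC$ and $CC$, the matrix $U\xi V^T$ is then $\Delta$, $R\Delta$, $\Delta R$ and $R\Delta R$ respectively. The first is diagonal. The other three are diagonal apart from their upper left blocks, which are

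$$\begin{pmatrix}*&bs\\-as&*\end{pmatrix},\qquad
\begin{pmatrix}*&as\\-bs&*\end{pmatrix},\qquad
\begin{pmatrix}*&(a+b)cs\\-(a+b)cs&*\end{pmatrix}.$$

By (3.1.1), the probability of disagreement is the sum of the squares of the off-diagonal entries. In the four cases it is

$$0,\qquad (a^2+b^2)s^2,\qquad (a^2+b^2)s^2,\qquad 2(a+b)^2c^2s^2.$$

Disagreement loses in the first three cases and wins in the last. So the players win with probability

$$\frac34+\frac{s^2}{2}\Big((a+b)^2c^2-(a^2+b^2)\Big). \tag{4.1.1}$$

As $s\to0$, the expression in large parentheses tends to $2ab>0$. ∎

**Theorem 4.2.** *For a quantum environment $\xi$, the following are equivalent.*

*a) $\xi$ is classical.*

*b) For every game of private information $\mathbf H$ with action set $S$, the game $\mathbf H(\xi)^\#$ is a stochastic extension of $\mathbf H^\#$.*

*c) $\mathbf G(\xi)^\#$ is a stochastic extension of $\mathbf G^\#$.*

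*d) $\xi$ has rank one.*

**Proof.** Assume a), and let $(U_\alpha)$ and $(V_\beta)$ be strategies in $\mathbf H(\xi)^\#$. Draw $\omega$ from the unit interval and use the plans $\alpha\mapsto\phi_1(U_\alpha)(\omega)$ and $\beta\mapsto\phi_2(V_\beta)(\omega)$. This lottery reproduces the distribution of actions at every signal pair, and hence both payoffs. So b) holds.

Statement c) is a special case of b).

By Observation 2.2 and Proposition 4.1, c) implies d).

Assume d), and write $\xi=uv^T$ with unit vectors $u$ and $v$. For unitary strategies,

$$\mu_{UV}(i,j)=|(Uu)_i|^2\,|(Vv)_j|^2.$$

A pure strategy replaces the corresponding factor by a point mass. In every case $\mu_{UV}$ is the product of a distribution depending only on $U$ and one depending only on $V$. The odd and even binary digits of $\omega$ give two independent uniform random variables. Let $\phi_1(U)$ sample the first factor using one of them, and let $\phi_2(V)$ sample the second factor using the other. This proves a). ∎

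**Remark 4.3.** The implication from b) to a) is Theorem 7.6 of [DL]. (Its statement has $\mathbf G^\#(\xi)$, which is never defined, where Theorem 7.4 and Remark 7.5 have $\mathbf G^\#$. We read it as the latter.) The failure of c) for $n=2$ and $\xi=I/\sqrt2$ gives their Theorem 7.4. The equivalence of a) and d) is their Remark 5.10, stated there without proof.

**Remark 4.4.** When a unitary $U$ meets a pure strategy $j$, Definition 5.4 of [DL], read literally, draws Player One's action from the $j$th column of $U\xi$ rather than from her marginal distribution. Theorem 4.2 is unaffected. In rank one the two rules agree whenever the literal one is defined, and Proposition 4.1 uses only unitary strategies.

**Corollary 4.5.** *If $\xi$ is not classical, then $\mathbf G(\xi)^\#$ has a Nash equilibrium that pays each player at least*

$$\frac34+\frac12\Big(\frac{ab}{a+b}\Big)^2,$$

*where $a\ge b>0$ are the two largest singular values of $\xi$. Both players strictly prefer it to every correlated equilibrium of $\mathbf G^\#$.*

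**Proof.** The displayed number is (4.1.1) at $s^2=ab/(a+b)^2$. The players have a common continuous payoff function on a compact set, and any point that maximizes it is an equilibrium. A correlated equilibrium of $\mathbf G^\#$ is a lottery over pairs of plans, so it pays at most $3/4$. ∎

## 5. Optimal Strategies.

To compute the equilibria in their examples, Dahl and Landsburg reduce a maximization over four special unitary matrices to a maximization over one angle. Their proof quotes Landau's description of the attainable correlations ([L]) and then appeals to a constrained maximization whose details are omitted. Both steps can be avoided.

**General Setup 5.1.** Let $n=2$ and $\xi=I/\sqrt2$. Write

$$t\begin{pmatrix}P&Q\\-\overline Q&\overline P\end{pmatrix}=|Q|^2,\qquad
M(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$

Under special unitary strategies $U$ and $V$, each off-diagonal outcome has probability $t(UV^T)/2$, and each diagonal outcome has probability $(1-t(UV^T))/2$.

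Consider a game with signals $C$ and $D$ that has the same payoff table at $CD$, $DD$ and $DC$. Under special unitary strategies, Player One's payoff has the form

$$F=r+p\,t(U_CV_C^T)+q_1t(U_CV_D^T)+q_2t(U_DV_D^T)+q_3t(U_DV_C^T). \tag{5.1.1}$$

Here $q_1,q_2,q_3$ are the probabilities of $CD,DD,DC$, multiplied by a common constant. In the games that [DL] call *balanced*, $F$ is also Player Two's payoff.

**Theorem 5.2.** *Let $p$ and $r$ be real, and let $q_1,q_2,q_3$ be all nonpositive or all nonnegative. Then the maximum of (5.1.1) over special unitary matrices is attained at*

$$U_C=M(-x),\quad U_D=M(y),\quad V_C=M(y+z),\quad V_D=M(0) \tag{5.2.1}$$

*for some real $x,y,z$. If $q_1=q_2=q_3$, we can take $x=y=z$.*

The proof is in the appendix.

**Remark 5.3.** The last sentence of Theorem 5.2 is Theorem A.3 of [DL], up to notation. It gives their Theorem 8.5 whenever $CD$, $DD$ and $DC$ are equally likely. That hypothesis holds in their examples and is used in their Corollary A.7, although the statement of 8.5 omits it.

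It cannot be dropped. In Example 2.1, give $DD$ probability zero and the other pairs probability $1/3$ each. Then $x=z=0$, $y=\pi/2$ wins with certainty. But $x=y=z=\theta$ wins with probability $(2\cos^2\theta+\sin^23\theta)/3$. This is always below 1, because $\cos^2\theta=1$ forces $\sin3\theta=0$. The first assertion of Theorem 5.2 is a replacement valid for every distribution of signals.

## Appendix: Proof of Theorem 5.2.

For a special unitary matrix $U$, define $\delta(U)\in[0,\pi/2]$ by $t(U)=\sin^2\delta(U)$. Note that $\delta(U^{-1})=\delta(U)$. The first lemma is the familiar triangle inequality for angles. It underlies the easy direction of the Tsirelson–Landau–Masanes criterion (see [L], [M]).

**Lemma A.1.** *$\delta(UU')\le\delta(U)+\delta(U')$.*

**Proof.** Put $x=\delta(U)$ and $y=\delta(U')$. We may assume $x+y\le\pi/2$. If the top rows of $U$ and $U'$ are $(P,Q)$ and $(P',Q')$, then

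$$\sin\delta(UU')=|PQ'+Q\overline{P'}|\le\cos x\sin y+\sin x\cos y=\sin(x+y).$$

The sine is increasing on $[0,\pi/2]$, so the result follows. ∎

**Lemma A.2.** *If $x,y,z\ge0$ and $x+y+z=3\theta\le\pi/2$, then $\sin^2x+\sin^2y+\sin^2z\ge3\sin^2\theta$.*

**Proof.** Whenever $0\le u+v\le\pi/2$,

$$\sin^2u+\sin^2v=1-\cos(u+v)\cos(u-v)\ge1-\cos(u+v)=2\sin^2\tfrac{u+v}2.$$

We may assume $z\le\theta$, so that $z+\theta\le\pi/2$. Three applications give

$$\sin^2x+\sin^2y+\sin^2z+\sin^2\theta\ \ge\ 2\sin^2\tfrac{x+y}2+2\sin^2\tfrac{z+\theta}2\ \ge\ 4\sin^2\theta.\qquad∎$$

**Proof of 5.2.** At (5.2.1), the value of $F$ is

$$r+p\sin^2(x+y+z)+q_1\sin^2x+q_2\sin^2y+q_3\sin^2z. \tag{A.3}$$

Suppose first that the $q_i$ are nonpositive. Take a maximizer of $F$, which exists by compactness. Let $w,x,y,z$ be the values of $\delta$ at the four products in (5.1.1), in the order written. Since

$$U_CV_C^T=(U_CV_D^T)(U_DV_D^T)^{-1}(U_DV_C^T),$$

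Lemma A.1 gives $w\le x+y+z$. Decrease $x,y,z$, keeping them nonnegative, until their sum is $w$. This does not increase their squared sines, so (A.3) is now at least the maximum of $F$. Hence (5.2.1) is a maximizer. If the $q_i$ are equal, Lemma A.2 lets us replace each of $x,y,z$ by $w/3$.

Now suppose that the $q_i$ are nonnegative. Let $F'$ be the function obtained from $F$ by replacing each $t$ with $1-t$. Multiplying $U_C$ and $U_D$ on the left by $M(\pi/2)$ has exactly this effect, so $F$ and $F'$ have the same maximum. By the first case, $F'$ attains it at (5.2.1) for some $x,y,z$, which are equal if the $q_i$ are. Adding $\pi/2$ to each of $x,y,z$ replaces every $\sin^2$ in (A.3) by $1-\sin^2$. So $F$ attains its maximum at the shifted angles. ∎

## References

[B] J. S. Bell, "On the Einstein Podolsky Rosen paradox", *Physics* 1 (1964), 195.

[CAG] C. Cafaro, S. A. Ali and A. Giffin, "On the violation of Bell's inequality for all non-product quantum states", arXiv:1607.04599.

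[CDH] J.-L. Chen, D.-L. Deng and M.-G. Hu, "Gisin's theorem for two $d$-dimensional systems based on the Collins-Gisin-Linden-Masser-Popescu inequality", arXiv:0802.0125.

[CHSH] J. Clauser, M. Horne, A. Shimony and R. Holt, "Proposed experiment to test local hidden-variable theories", *Phys. Rev. Letters* 23 (1969), 880.

[CHTW] R. Cleve, P. Høyer, B. Toner and J. Watrous, "Consequences and limits of nonlocal strategies", *Proc. 19th IEEE Conference on Computational Complexity* (2004), 236–249.

[CT] K.-S. Chen, G. N. M. Tabia, C. Jebarathinam, S. Mal, J.-Y. Wu and Y.-C. Liang, "Quantum correlations on the no-signaling boundary: self-testing and more", arXiv:2207.13850.

[DL] G. B. Dahl and S. E. Landsburg, "Quantum strategies", arXiv:1110.4678.

[F] D. I. Fivel, "Geometry underlying no-hidden-variable theorems", *Phys. Rev. Letters* 67 (1991), 285.

[G] N. Gisin, "Bell's inequality holds for all non-product states", *Phys. Letters A* 154 (1991), 201.

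[GP] N. Gisin and A. Peres, "Maximal violation of Bell's inequality for arbitrarily large spin", *Phys. Letters A* 162 (1992), 15.

[K] H. Kuhn, "Extensive games and the problem of information", in *Contributions to the Theory of Games II*, Annals of Math. Studies 28 (1953).

[L] L. J. Landau, "Empirical two-point correlation functions", *Foundations of Physics* 18 (1988), 449.

[M] Ll. Masanes, "Necessary and sufficient condition for quantum-generated correlations", arXiv:quant-ph/0309137.
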